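\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A short proof of the dense non-differentiability\\
of discrete time value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V(t,x)=\sup_\tau \e[g(t+\tau,x+X_\tau)]$, where $X$ is a random walk whose
step distribution has a positive and a negative atom, and suppose that the first
passage over a boundary $b$ is optimal. Assume that smooth fit fails along $b$,
that $g$ is convex in $x$ on a strip around the possible stopping positions, and
that $b$ is non-decreasing and unbounded with $b(t+1)-b(t)\to0$. By a theorem of
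Christensen and Fischer, $V(t,\cdot)$ is then non-differentiable on a dense subset
of $(-\infty,b(t))$ for every $t$. We give a short proof, based on one inequality
for second differences and on paths that turn only once. The same proof covers
non-increasing $b$ for all large $t$, and an example shows that small $t$ must
then be excluded in general.
\end{abstract}

\section{Motivation}

Let $X_n=\xi_1+\dots+\xi_n$ be a random walk and $g$ a gain function. The problem
\begin{equation}\label{eq:V}
 V(t,x)=\sup_\tau \e[g(t+\tau,x+X_\tau)],
\end{equation}
in which $\tau$ runs through the a.s.\ finite stopping times, makes sense for all
real starting points, so one can ask how regular $V$ is in $x$. For diffusions one
expects smoothness inside the continuation set, see \cite{PS06}. Christensen and
Fischer \cite[Theorem~1]{CF19} found that the opposite happens for walks with atoms
of both signs. If smooth fit fails, $g$ is convex in $x$ near the stopping
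positions, and the stopping boundary increases to infinity with increments tending
to zero, then the kinks of $V(t,\cdot)$ are dense in the continuation region.
Their results were published in \cite{CF20} and also appear in the thesis
\cite{Fis}. They apply to the Chow--Robbins game \cite{CR65}, and are the reason
why recent work on that game takes care not to assume differentiability
\cite{Vec26}. Our comparisons refer to the preprint \cite{CF19}; we have not
compared with the proofs in \cite{CF20,Fis}.

In Section~\ref{sec:res} we reprove the theorem. The plan is that of \cite{CF19}:
a starting point from which the walk can land exactly on the boundary is a kink,
and such points are dense. Both steps become shorter.

For the first step, \cite{CF19} proves that $V(t,\cdot)$ is convex, splits it into
four terms, and compares their one-sided derivatives. We use a single inequality
for second differences. It needs no convexity of $V$ and no differentiation under
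the expectation. Bounding a second difference by using one strategy at neighbouring
points is a standard device in stochastic control \cite{FS06}, and a stopping time
is frozen in the same way in \cite[Lemma~1]{CF19}. That the kinks of value
functions cannot cancel each other is also a theme of \cite{CS20}.

For the second step, \cite{CF19} separates commensurable from incommensurable
jumps, builds a path from repeated loops and a final run, and restarts the
construction if the path crosses the boundary too early. We keep two of its ideas,
namely blocks of steps with sum near zero and taking downward steps first. But we
only use paths that go straight down and then straight up. Their starting points
are given by a formula, and no restart is needed.

The statement in \cite{CF19} calls the boundary ``monotonic'', while the argument
there treats a non-decreasing one. We prove that case in full. For a non-increasing
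boundary we obtain the conclusion for all large $t$. Example~\ref{ex:dec} in
Section~\ref{sec:ex} shows that it is false for every $t$ in general.

\section{Results}\label{sec:res}

We work in the setting of \cite{CF19}. The $\xi_i$ are iid, $X_0=0$, and there are
$u,d>0$ with
\[ P(\xi_1=u)>0,\qquad P(\xi_1=-d)>0. \]
Let $\xi^*\in[u,\infty]$ be the essential supremum of $\xi_1$. The gain
$g:\RR^+\times\RR\to\RR$ is continuous, the expectations in \eqref{eq:V} exist, and
$V$ is finite. The stopping set $D=\{V=g\}$ has the form $\{(t,x):x\ge b(t)\}$ with
$b:\RR^+\to\RR$, and its complement is the continuation set $C$. For every $(t,x)$
the entrance time
\[ \tau_{t,x}=\inf\{n\ge0: x+X_n\ge b(t+n)\} \]
is a.s.\ finite and optimal. The hypotheses of the theorem are the following.
\begin{itemize}
 \item[(A1)] For every $s$, the function $V(s,\cdot)$ is not differentiable at
 $b(s)$.
 \item[(A2)] There is $\varepsilon>0$ such that, for every $s$, the function
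 $g(s,\cdot)$ is convex on $[b(s)-\varepsilon,\,b(s)+\xi^*+\varepsilon]$.
 \item[(A3)] $b$ is monotone, and as $s\to\infty$ we have $|b(s)|\to\infty$ and
 $b(s+1)-b(s)\to0$.
\end{itemize}
For a fixed $t$ we write $b_n=b(t+n)$ and consider the condition
\begin{equation}\label{eq:drop}
 b_{n+1}\ge b_n-\min\{d,\varepsilon/2\}\qquad\text{for all }n\ge0.
\end{equation}
It holds for every $t$ if $b$ is non-decreasing, and under (A3) it always holds for
large $t$. We prepare the theorem with two lemmas.

\begin{lemma}\label{lem:kink}
Assume (A1), (A2) and \eqref{eq:drop}. Let $x<b_0$ and $\tau=\tau_{t,x}$. If the
event $A=\{\tau=m,\ x+X_m=b_m\}$ has positive probability for some $m$, then
$V(t,\cdot)$ is not differentiable at $x$.
\end{lemma}

\begin{proof}
Start in $(t,x+h)$ and use the following rule. Off $A$, stop at $\tau$. On $A$, run
until time $m$ and then follow the optimal rule for $(t+m,b_m+h)$. This is a finite
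stopping time, because $A$ is known at time $m$ and $\tau=m$ on $A$. Hence
\begin{equation}\label{eq:rule}
 V(t,x+h)\ge \e[g(t+\tau,x+X_\tau+h);A^c]+P(A)\,V(t+m,b_m+h),
\end{equation}
with equality for $h=0$.

Let $0<h\le\varepsilon/2$ and put $\Delta_hf(s,y)=f(s,y+h)+f(s,y-h)-2f(s,y)$. By
\eqref{eq:drop}, a.s.\
$b_\tau\le x+X_\tau\le b_{\tau-1}+\xi^*\le b_\tau+\xi^*+\varepsilon/2$, so (A2)
gives $\Delta_hg(t+\tau,x+X_\tau)\ge0$. Add \eqref{eq:rule} for $h$ and $-h$ and
subtract twice the equality for $h=0$. (No term equals $+\infty$, as $V$ is
finite.) This yields the first inequality in
\begin{equation}\label{eq:key}
 \Delta_hV(t,x)\ \ge\ P(A)\,\Delta_hV(t+m,b_m)\ \ge\ P(A)\,\Delta_hg(t+m,b_m)\ \ge\ 0.
\end{equation}
The second holds because $V\ge g$ with equality at $(t+m,b_m)$, and the third by
(A2).

If $V(t,\cdot)$ were differentiable at $x$, then $\Delta_hV(t,x)=o(h)$, and so
$\Delta_hV(t+m,b_m)=o(h)$. Thus the right and left difference quotients of
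$V(t+m,\cdot)$ at $b_m$ would differ by $o(1)$. The right ones are those of
$g(t+m,\cdot)$, and have a finite limit by (A2). So $V(t+m,\cdot)$ would be
differentiable at $b_m$, contrary to (A1).
\end{proof}

A path with $i$ steps $-d$ and $j$ steps $u$ ends on the boundary exactly when it
starts at
\[ z(i,j)=b_{i+j}+id-ju. \]

\begin{lemma}\label{lem:dense}
Let $(b_n)$ be a real sequence that tends to $\infty$ or to $-\infty$, with
$b_{n+1}-b_n\to0$. For every integer $N\ge1$, the numbers $z(i,j)$ with $i,j\ge N$
are dense in $\RR$.
\end{lemma}

\begin{proof}
Replacing $b_n$ by $-b_n$ and exchanging $(i,d)$ with $(j,u)$ changes the sign of
$z$, so we may assume $b_n\to\infty$. Let $y\in\RR$ and $\delta>0$. Choose integers
$p\ge1$, $q\ge0$ with $r:=pd-qu\in[0,\delta)$. This is possible because the
positive multiples of $d$ either meet $0$ modulo $u$ or are dense modulo $u$. For
$j\ge N$ consider
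\[ z_k=z(N+kp,\,j+kq)=b_{N+j+k(p+q)}+Nd-ju+kr,\qquad k\ge0. \]
Since $b_n=o(n)$ and $b_{n+p+q}-b_n\to0$, we can fix $j$ so large that $z_0\le y$
and $z_{k+1}-z_k<\delta$ for all $k$. As $r\ge0$, we have $z_k\to\infty$. The first
$z_k$ that exceeds $y$ lies in $(y,y+\delta)$.
\end{proof}

\begin{theorem}\label{th:main}
Assume (A1)--(A3). If $b$ is non-decreasing, then for every $t$ the points at which
$V(t,\cdot)$ is not differentiable are dense in $(-\infty,b(t))$. If $b$ is
non-increasing, the same is true for every $t$ satisfying \eqref{eq:drop}, and in
particular for all large $t$.
\end{theorem}

\begin{proof}
In both cases \eqref{eq:drop} holds. Choose $N\ge1$ with $b_{n+1}-b_n<u$ for
$n\ge N$. By Lemma~\ref{lem:dense}, the points $x=z(i,j)<b_0$ with $i,j\ge N$ are
dense in $(-\infty,b_0)$. From such a point, let the walk make $i$ steps $-d$ and
then $j$ steps $u$. This path has positive probability and is at $b_m$ at time
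$m=i+j$. At each earlier time $k$ it is strictly below the boundary, since its
position is
\begin{align*}
 x-kd&<b_0-kd\le b_k &&\text{for }0\le k\le i,\text{ by \eqref{eq:drop}},\\
 b_m-(m-k)u&<b_k &&\text{for }i\le k<m,\text{ as }k\ge N.
\end{align*}
By Lemma~\ref{lem:kink}, $V(t,\cdot)$ is not differentiable at $x$.
\end{proof}

\begin{remark}
The assumption in \cite{CF19} that $g$ is differentiable in $x$ was not needed.
Monotonicity of $b$ served only to give \eqref{eq:drop} and to make $b_n$ tend to
$\infty$ or $-\infty$.
\end{remark}

\section{Examples}\label{sec:ex}

Neither example is needed for the proof above. In both,
$P(\xi_1=1)=P(\xi_1=-1)=\frac12$.

\begin{example}
The Chow--Robbins game has $g(t,x)=x/t$ and a non-decreasing boundary. For the
hypotheses of Theorem~\ref{th:main} see \cite[Example~1]{CF19}. Here $u=d=1$, and
the proof names a dense set of kinks of $V(t,\cdot)$: the numbers $b(t+i+j)+i-j$
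that lie below $b(t)$, where $i,j\ge N$.
\end{example}

\begin{example}[A decreasing boundary]\label{ex:dec}
Let $g(t,x)=2^{-t}(x+5\sqrt t)$. We show that all the assumptions hold, and that
$V(1,\cdot)$ is nevertheless affine on an interval below $b(1)$. With
$y=x+5\sqrt t$ we have $V(t,x)=2^{-t}\max\{y,w(t,y)\}$, where
\[ w(t,y)=\sup_{\tau\ge1}
   \e\big[2^{-\tau}\big(y+X_\tau+5\sqrt{t+\tau}-5\sqrt t\big)\big]. \]
The function $w$ is finite, and $w\ge0$, as one sees by taking $\tau=n\to\infty$.
It is $\frac12$-Lipschitz in $y$. It is non-increasing and continuous in $t$,
because $\sqrt{t+n}-\sqrt t$ is non-increasing in $t$ and continuous in $t$
uniformly in $n$. Therefore $y-w(t,y)$ is strictly increasing in $y$ and has a
unique zero $a(t)\ge0$, which is continuous and non-increasing in $t$. The stopping
set is $\{x\ge b(t)\}$ with
\[ b(t)=a(t)-5\sqrt t. \]

Since $a(t)$ converges as $t\to\infty$, (A3) holds. So does (A2), as $g$ is affine
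in $x$. To the right of $b(t)$ the slope of $V(t,\cdot)$ is $2^{-t}$, and to the
left its difference quotients are at most $2^{-t-1}$, which gives (A1). The
entrance time $\tau_{t,x}$ is a.s.\ finite, because $b$ decreases and
$\limsup X_n=\infty$. It is optimal by the classical theorem that an a.s.\ finite
entrance time into $\{V=g\}$ is optimal whenever
$\e\sup_n|g(t+n,x+X_n)|<\infty$ for all $(t,x)$, see \cite[Section~1.2]{PS06}.

Now $b(1)-b(2)\ge5(\sqrt2-1)>2$. For $b(1)-1<x<b(1)$ both $x-1$ and $x+1$ therefore
exceed $b(2)$. So $\tau_{1,x}=1$, and on this whole interval
\[ V(1,x)=\e[g(2,x+\xi_1)]=\tfrac14\big(x+5\sqrt2\big). \]
\end{example}

\section{Conclusion}

Under (A1)--(A3) the theorem of Christensen and Fischer comes down to two facts.
Inequality \eqref{eq:key} carries a kink at the boundary back to each point from
which the walk can land on it, and the numbers $b_{i+j}+id-ju$ are dense. This
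gives the result at all times for a non-decreasing boundary, and at all large times
for a non-increasing one. In the latter case an early drop of the boundary can make
the walk stop after one step, and $V(t,\cdot)$ may then be smooth on an interval of
the continuation region.

\begin{thebibliography}{Vec26}

\bibitem[CF19]{CF19}
S.~Christensen and S.~Fischer.
Note on the (non-)smoothness of discrete time value functions.
arXiv:1911.05414, 2019.

\bibitem[CF20]{CF20}
S.~Christensen and S.~Fischer.
Note on the (non-)smoothness of discrete time value functions in optimal stopping.
\emph{Electron. Commun. Probab.}, 25, no.~59, 1--10, 2020.

\bibitem[CR65]{CR65}
Y.~S. Chow and H.~Robbins.
On optimal stopping rules for $S_n/n$.
\emph{Illinois J. Math.}, 9:444--454, 1965.

\bibitem[CS20]{CS20}
A.~Clausen and C.~Strub.
Reverse calculus and nested optimization.
\emph{J. Econom. Theory}, 187, 2020.

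\bibitem[Fis]{Fis}
S.~Fischer.
\emph{Essays on optimal stopping in discrete and continuous time}.
Dissertation, Christian-Albrechts-Universit\"at zu Kiel.

\bibitem[FS06]{FS06}
W.~H. Fleming and H.~M. Soner.
\emph{Controlled Markov Processes and Viscosity Solutions}.
Second edition, Springer, 2006.

\bibitem[PS06]{PS06}
G.~Peskir and A.~Shiryaev.
\emph{Optimal Stopping and Free-Boundary Problems}.
Birkh\"auser, 2006.

\bibitem[Vec26]{Vec26}
J.~Vecer.
An $O(n^{-1/2})$ remainder for the Chow--Robbins stopping boundary.
arXiv:2611.31574, 2026.

\end{thebibliography}
\end{document}
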